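\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}

\newcommand{\real}{\mathbf{R}}
\newcommand{\tang}{\mathcal{T}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Bernstein--von Mises theorem for latent information priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent information priors give minimax prediction, but their discreteness casts doubt on their use for interval estimation.
We study them for submodels of the multinomial model in any dimension.
They are finitely supported in every semialgebraic model, and in the binomial model with a large sample no other prior is minimax.
Our main theorem concerns $N$ observations and $M=O(N)$ future outcomes.
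At a regular point of dimension $d$, the posterior is asymptotically normal and its credible bounds have the nominal coverage if and only if the minimax risk is asymptotic to $(d/2)\log(1+M/N)$.
This condition holds for the full multinomial model and for smooth submodels of the open simplex.
A single singular point can violate it, and then coverage fails near every regular point.
\end{abstract}

\section{Introduction}

Latent information priors were introduced by \citet{Komaki2011} as a predictive counterpart of the reference priors of \citet{Bernardo1979}.
\citet{Tanaka2014} solved the case of one Bernoulli observation and one future outcome.
There the latent information prior has three atoms, although the beta prior with parameters $(1/3,1/3)$ gives the same minimax prediction.
Tanaka concluded that the prior in that example is unsuitable for tasks such as constructing credible regions.
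This raises three questions.
Is the prior always discrete?
Can it always be replaced by a continuous prior with the same predictions?
If not, can its credible regions be trusted?
We answer them in Theorems~\ref{thm:finite}, \ref{thm:binomial} and~\ref{thm:main}, respectively.
Theorem~\ref{thm:main} is the main result.

Let $\Theta$ be a compact set of probability vectors on $\{1,\dots,k\}$, at least one of which has all coordinates positive.
Let $X_1,X_2,\dots$ be independent with law $\theta\in\Theta$.
We observe $x=(X_1,\dots,X_N)$ and predict $y=(X_{N+1},\dots,X_{N+M})$.
The probability of a string $w$ is $p_\theta(w)$, and $p_\pi(w)=\int p_\theta(w)\pi(d\theta)$ for a prior $\pi$.
A decision is a predictive distribution $q(y;x)$.
Its Kullback--Leibler risk and the minimax risk are
\[
R_q(\theta)=E_\theta\log\frac{p_\theta(y)}{q(y;x)},\qquad
R^*=R^*_{N,M}=\inf_q\sup_{\theta\in\Theta}R_q(\theta).
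\]
A latent information prior maximizes $I(\pi)=\inf_q\int R_q\,d\pi$, the conditional mutual information between $\theta$ and $y$ given $x$.
Such a prior and a minimax decision exist, and $\max I=R^*$ \citep[Theorem~2 and its proof]{Komaki2011}.
We write $D$ for the Kullback--Leibler divergence and $S(\theta)=-\sum_i\theta_i\log\theta_i$.

Most earlier work concerns $N=0$.
Discreteness in that case was studied by \citet{Berger1989}, \citet{Zhang1994} and \citet{Mattingly2018}.
The usual argument is that an analytic function has isolated zeros, and it applies only in dimension one.
For convergence to the Jeffreys prior as $M\to\infty$, see \citet{Clarke1994} and \citet{Scholl1998}.
For $M=1$ and $N\to\infty$, \citet{Braess2004} found the minimax risk of the multinomial model to first order, and \citet{Komaki2012} found it to second order on expanding subsets of the simplex.
These results do not determine the posterior, which depends on the prior at the scale $N^{-1/2}$.

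The classical Bernstein--von Mises theorem does not apply either, since the prior has no density and changes with $N$.
Its conclusion can indeed fail for least favourable priors.
The beta prior of \citet{Hodges1950} for squared error, for example, shifts the posterior by an amount comparable to its standard deviation.
A further obstacle appears in dimension three or more, where the limiting normal problem has many minimax generalized Bayes rules \citep{Stein1981}.
We overcome it by a Liouville-type theorem: among the measures that can arise in the limit, only Lebesgue measure gives a minimax rule whose risk reaches the minimax value on the whole support.

\section{Result}

\subsection{Finite support}

The following notion is due to \citet{Tanaka2014}.

\begin{definition}
A minimax prior is a prior with respect to which some minimax decision is Bayes.
\end{definition}

\begin{lemma}\label{lem:saddle}
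The minimax decision is unique.
All minimax priors $\pi$ assign the same positive probabilities to the strings of length $N+M$, and the minimax decision is $p_\pi(xy)/p_\pi(x)$.
Let $R$ be its risk function.
Every latent information prior is a minimax prior supported by $K=\{\theta\in\Theta:R(\theta)=R^*\}$.
\end{lemma}

\begin{proof}
Let $q$ be minimax.
Its risk is finite at a positive $\theta$, so $q>0$.
If $q$ is Bayes for $\pi$, then $p_\pi(xy)=p_\pi(x)q(y;x)$ for all $x,y$.
Thus changing the last symbol of a string multiplies $p_\pi$ by a positive factor determined by $q$.
By exchangeability the same is true of any symbol.
Hence $p_\pi$ is positive and determined by $q$.

For a latent information prior, $R^*=I(\pi)\le\int R_q\,d\pi\le R^*$.
So every minimax $q$ is Bayes for $\pi$, which gives uniqueness.
Also the continuous function $R_q$ equals $R^*$ on the support of $\pi$.
\end{proof}

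A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities.
Examples are the multinomial model, closures of hierarchical log-linear models, and Bayesian networks with or without hidden variables.

\begin{theorem}\label{thm:finite}
If $\Theta$ is semialgebraic, then $K$ is finite for all $N\ge0$ and $M\ge1$.
In particular, every latent information prior has finite support.
\end{theorem}

We use two published results.
First, an infinite set definable from the real field operations and $\exp$ contains a nonconstant analytic arc, by analytic cell decomposition \citep{vdDries1994}.
Second, if $w\ge1$ and the analytic functions $\omega_1,\dots,\omega_w$ on an interval are linearly independent over $\mathbf Q$ modulo constants, then $\real(\omega_1,\dots,\omega_w,e^{\omega_1},\dots,e^{\omega_w})$ has transcendence degree at least $w+1$ over $\real$ \citep{Ax1971}.

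\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We have $R=-MS+Q$ for a polynomial $Q$, so $K$ is definable.
Suppose that $K$ contains a nonconstant analytic arc $\theta(s)$.
We discard the coordinates that vanish identically on it, and shorten it so that the others are positive.
Let $V$ be its real Zariski closure.
Then $V$ is irreducible, with function field $\mathcal F=\real(\theta_1(s),\dots,\theta_k(s))$.
Let $e=\dim V$, the transcendence degree of $\mathcal F$.

Each polynomial in the description of $\Theta$ either vanishes on $V$ or has isolated zeros on the arc.
After shortening the arc, we may therefore assume that each of its points is nonsingular in $V$ and has a neighbourhood in $V$ contained in $\Theta$.
We may also assume that vectors $v_1,\dots,v_e\in\mathcal F^k$ give a basis of the tangent space of $V$ at each of these points.
The points of the arc are local maxima of $R$ on $V$, and $\sum_iv_{a,i}=0$.
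Hence
\begin{equation}\label{eq:critical}
\sum_i v_{a,i}\log\theta_i=-v_a\cdot\nabla Q/M\in\mathcal F,\qquad a=1,\dots,e.
\end{equation}

Fix $s_0$ and put $\omega_i=\log\{\theta_i(s)/\theta_i(s_0)\}$.
After relabelling, $\omega_1,\dots,\omega_w$ is a basis of the rational span of these functions, with $w\ge1$.
They vanish at $s_0$, so they are independent modulo constants.
Write $\omega_i=\sum_{b\le w}B_{ib}\omega_b$ with a rational matrix $B$.
If an integer vector $c$ satisfies $c^\top B=0$, then $\prod_i\theta_i^{c_i}$ is constant on the arc, hence on $V$ near the arc.
Differentiating, we find that $(v_i/\theta_i)_i$ lies in the column space of $B$ for every tangent vector $v$.
Thus $v^\top B=0$ implies $\sum_iv_i^2/\theta_i=0$, that is, $v=0$.

It follows that \eqref{eq:critical} is a linear system of rank $e$ over $\mathcal F$ in $\omega_1,\dots,\omega_w$.
So $\mathcal F(\omega_1,\dots,\omega_w)$ has transcendence degree at most $e+(w-e)=w$ over $\real$.
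This field contains every $e^{\omega_b}$, which contradicts Ax's theorem.
\end{proof}

\subsection{Credible regions}

Let $h(\theta,\eta)=\{\sum_i(\sqrt{\theta_i}-\sqrt{\eta_i})^2\}^{1/2}$ be the Hellinger distance.
In the rest of the article $N\to\infty$, and we assume the following.
\begin{itemize}
\item[(A1)] $M=M_N$ satisfies $1\le M\le c_0N$ for a constant $c_0$.
\item[(A2)] Any two points of $\Theta$ are joined by a path in $\Theta$ whose $h$-length is at most a fixed constant.
\end{itemize}
Condition (A2) says that $\Theta$ has finite diameter in the Fisher metric.
It holds for every connected semialgebraic $\Theta$, because a compact connected semialgebraic set, here $\{\sqrt\theta:\theta\in\Theta\}$, has finite geodesic diameter \citep[Chapter~4]{Yomdin2004}.
We no longer require $\Theta$ to be semialgebraic.

\begin{definition}
A point $\theta_0\in\Theta$ is regular of dimension $d\ge1$ if its coordinates are positive and $\Theta$ coincides near $\theta_0$ with a $d$-dimensional $C^2$ submanifold without boundary.
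\end{definition}

Fix such a point.
Let $\tang$ consist of the vectors $(v_i/\sqrt{\theta_{0,i}})_i$ with $v$ tangent to $\Theta$ at $\theta_0$, and let $\Pi$ be the orthogonal projection of $\real^k$ onto $\tang$.
We identify $\tang$ isometrically with $\real^d$.
For a sequence $\theta_N\to\theta_0$ in $\Theta$, put
\begin{equation}\label{eq:coordinate}
z_N(\eta)=\Bigl(\sqrt N\,\frac{\eta_i-\theta_{N,i}}{\sqrt{\theta_{N,i}}}\Bigr)_{i\le k}.
\end{equation}
Let $\hat\theta_n$ be the empirical distribution of the first $n$ observations.
Then $\Xi_N=\Pi z_N(\hat\theta_N)$ is the standardized score, which is asymptotically standard normal on $\tang$ under $\theta_N$.
Finally, let $\pi_N$ be any latent information prior for $(N,M_N)$, and let $\delta_n$ be its posterior mean after $n$ observations.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\theta_0$ be regular of dimension $d$.
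The following are equivalent.
\begin{itemize}
\item[(i)] $R^*_{N,M}=(1+o(1))\,\dfrac d2\log\Bigl(1+\dfrac MN\Bigr)$.
\item[(ii)] For every $\theta_N\to\theta_0$, the $L^1$-Wasserstein distance between the posterior law of $z_N$ given $x$ and the normal law $\mathcal N(\Xi_N,\Pi)$ tends to zero in $P_{\theta_N}$-probability.
\item[(iii)] Let $\psi:\real^k\to\real$ be any $C^1$ function whose restriction to $\Theta$ has nonzero differential at $\theta_0$, and let $\psi_{N,\alpha}$ be its smallest posterior $\alpha$-quantile given $x$.
For every $\theta_N\to\theta_0$ and $0<\alpha<1$,
\[
P_{\theta_N}\{\psi(\theta_N)<\psi_{N,\alpha}\}\to\alpha .
\]
\item[(iv)] With $\theta_N=\theta_0$, we have $z_N(\delta_N)-\Xi_N\to0$ in $P_{\theta_0}$-probability.
\end{itemize}
\end{theorem}

Condition (i) involves $\theta_0$ only through $d$.
So either (ii)--(iv) hold at all regular points of dimension $d$, or they hold at none.
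In the first case, (ii) and (iii) hold locally uniformly, because the sequence $\theta_N$ is arbitrary.
By Theorem~\ref{thm:finite}, total variation cannot be used in (ii).

When $M=1$, the posterior mean $\delta_N$ is the minimax estimate, and (iv) says that it is asymptotically efficient.
For $d=1$ this consequence of (i) follows from \citet{Hajek1972}.
For $d\ge3$ it shows that the exactly minimax estimate has no Stein shrinkage to first order.

The proof rests on two lemmas about the normal location model.
Let $\phi_t$ be the density of $\mathcal N(0,tI_d)$, and let $B(z,s)$ be the closed ball of radius $s$ about $z$.
We consider nonzero measures $\mu$ on $\real^d$ such that, for some constants $a$ and $C$,
\begin{equation}\label{eq:growth}
\mu(B(z,s))\le Ce^{Cs}\mu(B(z,a))<\infty\qquad(z\in\real^d,\ s>0).
\end{equation}
Put
\[
m_t=\phi_t*\mu,\quad f_t=\log m_t,\quad V_t=2\Delta f_t+|\nabla f_t|^2,\quad
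\mu_t^\xi(dz)=\frac{\phi_t(\xi-z)\mu(dz)}{m_t(\xi)} .
\]
The posterior $\mu_t^\xi$ has mean $\xi+t\nabla f_t(\xi)$.
By the identity of \citet{Stein1981},
\begin{equation}\label{eq:stein}
E|\xi+t\nabla f_t(\xi)-z|^2=td+t^2(\phi_t*V_t)(z),\qquad \xi\sim\mathcal N(z,tI_d).
\end{equation}
By uniqueness of Laplace transforms, any one $m_t$ is constant if and only if $\mu$ is a multiple of Lebesgue measure.
For a nonzero finite measure $\lambda$ on an interval $[\tau,1]$ with $\tau>0$, put
\[
r(z)=\int(\phi_t*V_t)(z)\,\lambda(dt).
\]
As in \citet{George2006}, this average of excess estimation risks represents an excess prediction risk.
Its finite-sample counterpart is
\[
\kappa_N=\frac{2N}{M}\Bigl(R^*_{N,M}-\sum_{n=N}^{N+M-1}\frac d{2n}\Bigr).
\]
By (A1), condition (i) is equivalent to $\kappa_N\to0$.

\begin{lemma}\label{lem:limit}
Let $\theta_N\to\theta_0$.
Every subsequence has a further subsequence along which $\kappa_N$ has a finite limit $\kappa$ and the following hold, for some $\mu$ and $\lambda$ as above.
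\begin{itemize}
\item[(a)] Suppose that $N\le n<N+M$, that $N/n\to t$, and that strings of length $n$ satisfy $z_N(\hat\theta_n)\to u$.
Then the posterior laws of $z_N$ given these strings converge to $\mu_t^{\Pi u}$, weakly and with all moments.
\item[(b)] We have $r\le\kappa$ on $\real^d$, and $r=\kappa$ on the support of $\mu$.
\end{itemize}
\end{lemma}

\begin{lemma}[Liouville property]\label{lem:liouville}
For any $\mu$ and $\lambda$ as above, $\sup r\ge0$.
If $r\le0$ on $\real^d$ and $r=0$ on the support of $\mu$, then $\mu$ is a multiple of Lebesgue measure.
\end{lemma}

They are proved in Sections~\ref{sec:limit} and~\ref{sec:liouville}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i).
Then $\kappa=0$ in Lemma~\ref{lem:limit}, so Lemma~\ref{lem:liouville} shows that every limit $\mu$ is a multiple of Lebesgue measure.
By Lemma~\ref{lem:limit}(a), the distance in (ii) tends to zero uniformly over samples with $z_N(\hat\theta_N)$ in any bounded set.
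Since $z_N(\hat\theta_N)$ is tight, (ii) follows.

Clearly (ii) implies (iv).
Let $U_N$ be the posterior probability of $\{\eta:\psi(\eta)\le\psi(\theta_N)\}$.
The event in (iii) is $\{U_N<\alpha\}$, so (iii) says that $U_N$ is asymptotically uniform on $(0,1)$.
For bounded $z_N(\eta)$ we have $\sqrt N\{\psi(\eta)-\psi(\theta_N)\}=e\cdot z_N(\eta)+o(1)$, where $\Pi e\ne0$.
Thus (ii) gives $U_N=\Phi(-e\cdot\Xi_N/|\Pi e|)+o_P(1)$, with $\Phi$ the standard normal distribution function.
This proves (iii).

For the converses, apply Lemma~\ref{lem:limit} with $\theta_N=\theta_0$.
It is enough to show that $\nabla f_1=0$, for then $r=0$, and (b) gives $\kappa=0$.
Under (iv), this follows at once from (a).

Assume (iii).
Take a unit vector $e\in\tang$ and put $\psi(\eta)=\sum_ie_i\eta_i/\sqrt{\theta_{0,i}}$.
Let $b$ satisfy $\mu\{z:e\cdot z=b\}=0$, which excludes only countably many values.
The function $g(\xi)=\mu_1^\xi\{z:e\cdot z\le b\}$ is continuous, and it is nonincreasing in the direction $e$.
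Given $z\in\tang$ with $e\cdot z=b$, choose $\theta_N'\in\Theta$ with $z_N(\theta_N')\to z$.
By (iii) for $\theta_N'$ and by (a), $g(\xi)$ is uniform when $\xi\sim\mathcal N(z,I_d)$.

The component of $z$ orthogonal to $e$ is arbitrary.
By completeness of the normal location family, $g(\xi)$ is therefore uniform conditionally on the component of $\xi$ orthogonal to $e$.
Monotonicity and continuity now force $g(\xi)=\Phi(b-e\cdot\xi)$.
Varying $b$, we see that $e\cdot z$ has mean $e\cdot\xi$ under $\mu_1^\xi$.
Hence $e\cdot\nabla f_1=0$ for every $e$.
\end{proof}

\begin{corollary}\label{cor:models}
Under (A1) and (A2), statements (i)--(iv) hold at every regular point of dimension $d$ in each of the following cases.
\begin{itemize}
\item[(a)] $d=k-1$. This includes the full binomial and multinomial models.
\item[(b)] $\Theta$ is the independence model of a contingency table.
\item[(c)] $\Theta$ lies in a $d$-dimensional $C^2$ submanifold of the open simplex.
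\end{itemize}
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:limit} and~\ref{lem:liouville} give $\liminf\kappa_N\ge0$.
Sequential prediction gives $R^*_{N,M}\le\sum_{n=N}^{N+M-1}R^*_{n,1}$.
So it is enough to show that $\limsup2nR^*_{n,1}\le d$.

For the full simplex, $2nR^*_{n,1}\to k-1$ \citep{Braess2004}.
This gives (a).
Applying it to each margin and multiplying the predictions gives (b).
In case (c), a tubular neighbourhood provides a $C^1$ retraction onto the submanifold whose differential there is the Fisher-orthogonal projection.
Apply it to $\hat\theta_n$ when $\hat\theta_n$ lies in a small fixed compact neighbourhood of $\Theta$, and predict uniformly otherwise.
The second event has exponentially small probability and the loss is bounded.
The delta method gives the risk $d/(2n)+o(1/n)$, uniformly on $\Theta$.
\end{proof}

\begin{remark}\label{rem:cross}
One singular point can destroy (i).
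Consider two independent coins with success probabilities $s_1,s_2$, at least one of which is fair, and let $M=1$.
The model consists of two crossing segments, so $d=1$.
Suppose that $2NR^*\to1$, and let $\hat s_1,\hat s_2$ be the margins of the minimax estimate $\delta_N$.
Pinsker's inequality gives $4NE_\theta(\hat s_j-s_j)^2\le1+o(1)$ uniformly.

In a regular one-parameter model, an estimate attaining the local asymptotic minimax bound at a point is asymptotically equivalent there to the normalized score \citep[Theorem~4.1]{Hajek1972}.
Applying this on each segment, we find that both $2\sqrt N(\hat s_j-1/2)$ are asymptotically standard normal at the crossing $\theta_*$.
At that point,
\[
2ND(\theta_*\|\delta_N)\ge4N\{(\hat s_1-1/2)^2+(\hat s_2-1/2)^2\}+o_P(1).
\]
Fatou's lemma gives $\liminf2NR^*\ge2$, a contradiction.
Hence (ii)--(iv) fail at every regular point, however far it is from the crossing.
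\end{remark}

\subsection{Local limit of the prior}\label{sec:limit}

Here $C$ and $c$ denote positive constants independent of $N$.
By the chain rule,
\[
R(\theta)=\sum_{n=N}^{N+M-1}\rho_n(\theta),\qquad \rho_n(\theta)=E_\theta D(\theta\|\delta_n).
\]
Laplace's add-one rule has one-step risk at most $\log\{(n+k)/(n+1)\}$.
This follows from Jensen's inequality and $E_\theta(n\hat\theta_{n,i}+1)^{-1}\le\{(n+1)\theta_i\}^{-1}$.
Thus $R^*\le kM/N$, and $\kappa_N$ is bounded.

We first convert this risk bound into a bound on prior mass.
Put
\[
\Lambda_n(\theta)=\log\frac{p_{\pi_N}(X_1\dots X_n)}{p_\theta(X_1\dots X_n)},\qquad G(\theta)=E_\theta\Lambda_N(\theta),
\]
and let $A_\theta=\{\eta\in\Theta:h(\theta,\eta)\le N^{-1/2}/100\}$.

\begin{lemma}\label{lem:mass}
For every $\theta\in\Theta$, regular or not,
\[
E_\theta|\Lambda_N(\theta)-G(\theta)|\le C,\qquad
\sup_{\eta\in A_\theta}|G(\eta)-G(\theta)|\le C,\qquad
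\pi_N(A_\theta)\le Ce^{G(\theta)}.
\]
\end{lemma}

\begin{proof}
The first bound is a variant of the inequality of \citet{Efron1981}.
Choose $n\in[N,N+M)$ with $\rho_n(\theta)\le k/N$.
For $j\le n+1$, let $\zeta_j$ be $\Lambda_{n+1}$ minus the same log ratio computed with $X_j$ deleted.
By exchangeability, $Ee^{\zeta_j}\le1$ and $E\zeta_j=-\rho_n$.
Since $e^s-1-s\ge\min(s^2,|s|)/3$, we get $E\min(\zeta_j^2,|\zeta_j|)\le3\rho_n$.

Let $E_j$ denote conditional expectation given $X_1,\dots,X_j$.
By independence,
\[
\Lambda_{n+1}-E\Lambda_{n+1}=\sum_{j\le n+1}(E_j-E_{j-1})\zeta_j .
\]
Split each $\zeta_j$ according to whether $|\zeta_j|\le1$.
Use orthogonality for the small parts and the triangle inequality for the large parts.
This gives
\[
E|\Lambda_{n+1}-E\Lambda_{n+1}|\le\{3(n+1)\rho_n\}^{1/2}+6(n+1)\rho_n\le C.
\]
The difference $\zeta=\Lambda_{n+1}-\Lambda_N$ satisfies $Ee^\zeta\le1$ and $-E\zeta\le R^*\le C$.
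Since $|\zeta|\le2e^\zeta-\zeta$, the first bound follows.

For $\eta\in A_\theta$ we have $\sum_x|p_\eta(x)-p_\theta(x)|\le2\sqrt N\,h(\theta,\eta)\le0.02$.
So $p_\eta(x)/p_\theta(x)\in[1/2,3/2]$ with $P_\theta$-probability at least $0.96$.
By the first bound, the events $|\Lambda_N(\theta)-G(\theta)|\le4C$ and $|\Lambda_N(\eta)-G(\eta)|\le4C$ each have $P_\theta$-probability at least $0.74$.
The three events have a common sample, which proves the second bound.

Finally, Fubini's theorem and Markov's inequality show that, with $P_\theta$-probability at least $0.92$, the inequality $p_\eta(x)\ge p_\theta(x)/2$ holds on at least half of the mass of $A_\theta$.
Then $e^{\Lambda_N(\theta)}\ge\pi_N(A_\theta)/4$.
Together with the first bound, this proves the third.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\mu_N$ be the image of $e^{-G(\theta_N)}\pi_N$ under $z_N$.
We first show that
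\begin{equation}\label{eq:twosided}
\mu_N(B(0,s))\le Ce^{Cs}\quad(s>0),\qquad \mu_N(B(0,a))\ge c,
\end{equation}
with constants $a,c,C$ valid for all centres $\theta_N$ in a fixed small neighbourhood of $\theta_0$.

Take a small fixed $\varepsilon>0$ and let $s\le\varepsilon\sqrt N$.
By regularity, every $\eta\in\Theta$ with $|z_N(\eta)|\le s$ is joined to $\theta_N$ by a path in $\Theta$ of $h$-length at most $Cs/\sqrt N$.
Applying Lemma~\ref{lem:mass} along the path gives $G(\eta)\le G(\theta_N)+C(1+s)$.
These points are covered by $C(1+s)^k$ sets $A_\eta$ centred among them.
This proves the upper bound for $s\le\varepsilon\sqrt N$.

The whole of $\Theta$ is covered by $CN^{k/2}$ sets $A_\eta$.
One of them has mass at least $cN^{-k/2}$, so $G(\eta)\ge-C-C\log N$ at its centre.
By (A2) and Lemma~\ref{lem:mass}, $G(\theta_N)\ge-C\sqrt N$.
Hence the total mass of $\mu_N$ is at most $e^{C\sqrt N}$, which proves the upper bound for $s>\varepsilon\sqrt N$.

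For a string of length $n\in[N,N+M)$, write $u=z_N(\hat\theta_n)$ and $z=z_N(\eta)$.
The likelihood ratio of $\eta$ to $\theta_N$ is
\[
L(z)=\exp\{nD(\hat\theta_n\|\theta_N)-nD(\hat\theta_n\|\eta)\}.
\]
Bounding $D$ above by the $\chi^2$-divergence and below by Pinsker's inequality, we obtain
\begin{equation}\label{eq:likelihood}
L(z)\le\exp(C|u|^2-c|z|^2).
\end{equation}
For $n=N$ we have $\int L\,d\mu_N=\exp\{\Lambda_N(\theta_N)-G(\theta_N)\}$.
By Lemma~\ref{lem:mass} and $E_{\theta_N}|u|^2=k-1$, some sample has $|u|\le C$ and $\int L\,d\mu_N\ge c$.
By \eqref{eq:likelihood} and the upper bound already proved, at least half of this integral comes from a fixed ball $B(0,a)$, on which $L\le C$.
This completes the proof of \eqref{eq:twosided}.

Pass to a subsequence along which $\mu_N\to\mu$ vaguely and $\kappa_N\to\kappa$.
We also require that the measures with mass $(N/n)^2/M$ at each point $N/n$, $N\le n<N+M$, converge weakly.
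Their limit $\lambda$ is nonzero and is supported by $[1/(1+c_0),1]$.

By regularity, $\mu$ is supported by $\tang$, and every $z\in\tang$ is a limit of points $z_N(\theta_N')$ with $\theta_N'\in\Theta$.
By \eqref{eq:twosided}, $\mu\ne0$.
Apply \eqref{eq:twosided} with centre $\theta_N'$ and take the ratio of the two bounds.
In the limit this gives \eqref{eq:growth}, with larger constants independent of $z$.

The posterior law of $z_N$ is $L\mu_N/\int L\,d\mu_N$.
In the situation of (a), Taylor expansion gives $L(z)\to\exp\{(u\cdot z-|z|^2/2)/t\}$ uniformly on bounded sets.
The tails are controlled by \eqref{eq:twosided} and \eqref{eq:likelihood}.
This proves (a).

For (b), let $z_N(\theta_N')\to z$.
We need uniform integrability of the loss.
On $B(0,a)$ the $\chi^2$ bound gives $L\ge c\exp(-C|u|^2)$ for large $N$.
By \eqref{eq:twosided} and \eqref{eq:likelihood}, the posterior mass of this ball is therefore at least $c\exp(-C|u|^2)$.
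Likewise, for small $c'>0$, the posterior mean of $\exp(c'|z_N|^2)$ is at most $C\exp(C|u|^2)$.
Consequently, for every string,
\[
\min_i\delta_{n,i}\ge c\exp(-C|u|^2),\qquad |z_N(\delta_n)|\le C(1+|u|).
\]
If $|u|\le\varepsilon\sqrt N$ with $\varepsilon$ small, the second inequality keeps $\delta_n$ away from the boundary of the simplex, and $ND(\theta_N'\|\delta_n)\le C(1+|u|^2)$.
Otherwise the first gives $ND(\theta_N'\|\delta_n)\le CN(1+|u|^2)$.
In both cases,
\[
ND(\theta_N'\|\delta_n)\le C(1+|u|^4).
\]

Under $\theta_N'$ all moments of $u$ are bounded, and $\Pi u$ converges in law to $\mathcal N(z,tI_d)$ if $N/n\to t$.
For bounded $u$ we have $2ND(\theta_N'\|\delta_n)=|z_N(\delta_n)-z|^2+o(1)$.
Hence (a) and \eqref{eq:stein} give
\[
2N\rho_n(\theta_N')\to td+t^2(\phi_t*V_t)(z).
\]
This holds for every such choice of $n$, and the limit is continuous in $t$.
So the approximation is uniform in $n$, and averaging gives
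\[
\frac{2N}M\Bigl(R(\theta_N')-\sum_{n=N}^{N+M-1}\frac d{2n}\Bigr)\to r(z).
\]
Since $R\le R^*$, we get $r(z)\le\kappa$.
If $z$ is in the support of $\mu$, we can choose $\theta_N'$ in the support of $\pi_N$.
Then $R(\theta_N')=R^*$ by Lemma~\ref{lem:saddle}, and $r(z)=\kappa$.
\end{proof}

\subsection{Liouville property}\label{sec:liouville}

The relation between normal risks and superharmonic functions goes back to \citet{Brown1971} and \citet{Stein1981}.
Here $r\le0$ produces a superharmonic function, whose Gaussian averages decrease with the variance.
Equality on the support forces the Gaussian averages of the marginal density to increase.
We show that these two facts are compatible only for Lebesgue measure.

\begin{proof}[Proof of Lemma~\ref{lem:liouville}]
Normalize $\lambda$ to be a probability measure, and write $m=m_1$.
By \eqref{eq:growth}, for $\tau/2\le t\le1$ and every multi-index $\alpha$,
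\begin{equation}\label{eq:derivative}
m_t(\xi)\ge c\,m(\xi),\qquad |\partial^\alpha m_t(\xi')|\le C_\alpha m(\xi)\quad(|\xi'-\xi|\le2).
\end{equation}
Indeed, $m_t(\xi)\ge c\mu(B(\xi,a))$, and summation over annuli bounds each derivative by $C_\alpha\mu(B(\xi,a))$.
In particular, $\nabla f_t$, $V_t$ and $f_t-f_1$ are uniformly bounded.

\medskip\noindent
\textit{Step 1: a superharmonic function.}
Put $F=\int\phi_t*f_t\,\lambda(dt)$ and $v=e^{F/2}$.
By Jensen's inequality,
\[
r\ge2\Delta F+|\nabla F|^2=4\Delta v/v.
\]
Since $\nabla F$ is bounded, the average of $\Delta F$ over a ball tends to zero as the radius grows.
Thus $\sup r\ge0$.

Now assume that $r\le0$, with equality on the support of $\mu$, and suppose that $\mu$ is not a multiple of Lebesgue measure.
Then $v$ is superharmonic, so $\int\phi_Tv$ is nonincreasing in $T$ and is at most $v(0)$.
Also $v^2$ is comparable to $m$, and $v\ge cv(\xi)$ on $B(\xi,1)$.
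Taking $T=1+|\xi|^2$, we obtain
\begin{equation}\label{eq:polynomial}
m(\xi)\le C(1+|\xi|)^{2d}.
\end{equation}

\medskip\noindent
\textit{Step 2: a monotone quantity.}
For $T\ge1$ put
\[
H_t(T)=\int\phi_{T+t}\,m_t=m_{T+2t}(0),\qquad
J_t(T)=\int\phi_{T+t}\,\frac{|\nabla m_t|^2}{m_t},
\]
and let $H$ and $J$ be their averages with respect to $\lambda(dt)$.
By \eqref{eq:polynomial}, $H\le CT^d$.
No $m_t$ is constant, so integration over a fixed large ball gives $J\ge cT^{-d/2}$.
We claim that
\begin{equation}\label{eq:monotone}
H'(T)\ge J(T)/8>0\qquad\text{for all large }T.
\end{equation}

Let $\beta=T/(T+t)$.
Then $\phi_T(z)\phi_t(\xi-z)=\phi_{T+t}(\xi)\phi_{\beta t}(\beta\xi-z)$.
Since $r$ vanishes on the support of $\mu$,
\[
0=\int r\phi_T\,d\mu=\iint\phi_{T+t}(\xi)\,m_{\beta t}(\beta\xi)\,V_t(\xi)\,d\xi\,\lambda(dt).
\]
Also $m_tV_t=2\Delta m_t-|\nabla m_t|^2/m_t$ and $\partial_tm_t=\Delta m_t/2$.
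Hence
\begin{equation}\label{eq:identity}
4H'-J=\iint\phi_{T+t}(\xi)\{m_t(\xi)-m_{\beta t}(\beta\xi)\}V_t(\xi)\,d\xi\,\lambda(dt).
\end{equation}
By \eqref{eq:polynomial}, the region $|\xi|>T^{2/3}$ contributes $O(T^{-d})$.

Let $|\xi|\le T^{2/3}$, and put $b_t=\max_{1\le|\alpha|\le12d}|\partial^\alpha m_t|$.
The points $(t,\xi)$ and $(\beta t,\beta\xi)$ are at distance at most $2T^{-1/3}$.
Expand to order $6d$ and replace time derivatives by Laplacians.
By \eqref{eq:derivative},
\[
|m_t(\xi)-m_{\beta t}(\beta\xi)|\le CT^{-1/3}b_t(\xi)+CT^{-2d}m(\xi).
\]
Moreover $|V_t|\le C\min(1,b_t/m)$.
So the integrand in \eqref{eq:identity} is at most
\begin{equation}\label{eq:integrand}
C\phi_{T+t}\,\{T^{-1/3}b_t^2/m+T^{-2d}m\}
\end{equation}
in absolute value.

To bound $b_t$, take an integer $\ell>12d$ and $0<\varepsilon\le1$.
On $B(\xi,\varepsilon)$, the function $\nabla m_t$ differs from its Taylor polynomial of degree $\ell-1$ by at most $C_\ell\varepsilon^\ell m(\xi)$.
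Scaling and the equivalence of norms on polynomials of that degree give
\[
b_t(\xi)^2\le C_\ell\Bigl\{\varepsilon^{-25d}\int_{B(\xi,\varepsilon)}|\nabla m_t|^2+\varepsilon^{2\ell-24d}m(\xi)^2\Bigr\}.
\]
Choose $\varepsilon$ by $\varepsilon^{-25d}=T^{1/6}$.
Then fix $\ell$, independently of $T$, so that $\varepsilon^{2\ell-24d}\le T^{-2d}$.
The weight $\phi_{T+t}/m_t$ varies by a bounded factor on $B(\xi,1)$ when $|\xi|\le T^{2/3}$.
Integrating \eqref{eq:integrand} therefore gives
\[
|4H'-J|\le CT^{-1/6}J+CT^{-d}.
\]
Since $J\ge cT^{-d/2}$, the claim \eqref{eq:monotone} follows.

\medskip\noindent
\textit{Step 3: $H$ is bounded.}
Put $U_t=\int\phi_{T+t}\sqrt{m_t}$.
By Step~1, $U_t^2\le A$ for a constant $A$.
The logarithmic Sobolev inequality of \citet{Gross1975} states that
\[
\int\phi_s\,g^2\log\frac{g^2}{\int\phi_sg^2}\le2s\int\phi_s|\nabla g|^2 .
\]
Apply it with $g=\sqrt{m_t}$ and $s=T+t\le2T$.
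The right side is at most $TJ_t$.
The left side is at least $H_t\log(H_t/U_t^2)$, by Jensen's inequality for $1/g$ under the density $\phi_sg^2/H_t$.
Averaging over $t$ and using convexity, we get
\[
H\log(H/A)\le TJ\le8TH'
\]
for large $T$.
If $H$ exceeded $A$ at some large $T$, then $\log(H/A)$ would grow at least like $T^{1/8}$.
This contradicts $H\le CT^d$.
Thus $H$ eventually increases strictly to a finite limit $H_\infty>0$.

By \eqref{eq:monotone}, $J$ is integrable at infinity, so $T_jJ(T_j)\to0$ for some $T_j\to\infty$.
Also $s^{d/2}m_s(0)$ is nondecreasing in $s$, which gives
\[
(1-o(1))H(T-2)\le H_t(T)\le(1+o(1))H(T+2).
\]
Hence $H_t(T)\to H_\infty$ uniformly in $t\in[\tau,1]$.

\medskip\noindent
\textit{Step 4: the contradiction.}
Take independent $Z\sim\mathcal N(0,TI_d)$, $t\sim\lambda$ and $\zeta\sim\mathcal N(0,I_d)$.
Put $W=m_t(Z+\sqrt t\,\zeta)^{1/2}$.
Then
\[
EW^2=H(T),\qquad E(\log W\mid Z)=\log v(Z).
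\]
The Gaussian Poincar\'e inequality gives $H_t-U_t^2\le TJ_t$, and so $E(W-\sqrt{H_t})^2\le2TJ$.
Along $T_j$, therefore, $W\to\sqrt{H_\infty}$ in probability.

Let $W'$ be formed with the same $Z$ and an independent copy $(t',\zeta')$ of $(t,\zeta)$.
Then $\log W-\log W'$ tends to zero in probability, and it is bounded in absolute value by $C(1+|\zeta|+|\zeta'|)$.
Hence
\[
E|\log W-\log v(Z)|\le E|\log W-\log W'|\to0 .
\]
So $v(Z)\to\sqrt{H_\infty}$ in probability, and Fatou's lemma gives $\liminf_j\int\phi_{T_j}v\ge\sqrt{H_\infty}$.
By the monotonicity in Step~1, $\int\phi_Tv\ge\sqrt{H_\infty}$ for every $T$.
Jensen's inequality now gives
\[
H(T)=EW^2\ge Ev(Z)^2\ge\Bigl(\int\phi_Tv\Bigr)^2\ge H_\infty .
\]
This is impossible, because $H$ eventually increases strictly to $H_\infty$.
\end{proof}

\subsection{Minimax priors in the binomial model}

We return to the binomial model, with $\theta\in[0,1]$ the success probability.
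For $N=M=1$ there are infinitely many minimax priors, including continuous ones \citep{Tanaka2014}.
This freedom disappears in large samples.

\begin{theorem}\label{thm:binomial}
In the binomial model under (A1), for all large $N$ there is exactly one minimax prior.
It is the latent information prior, and it is discrete.
\end{theorem}

\begin{proof}
Put $n=N+M$.
Let $s$ be the number of points of $K$ in $(0,1)$, which is finite by Theorem~\ref{thm:finite}.
We show that $2s+2\le n$ for large $N$.

Suppose that $2s\ge n-1$, and let $l$ be the even member of $\{n-3,n-2\}$.
Apply the lower bound in \eqref{eq:twosided} with centres near $1/8$.
It shows that $K$ has at least $c\sqrt N$ points in $(0,1/4)$.
We can therefore choose nodes $t_0,\dots,t_l$ from $K\cap(0,1)$, using each point at most twice, with at least $c\sqrt N$ nodes in $(0,1/4)$.
Both $R-R^*$ and $R'$ vanish at the nodes.
Since $R=-MS+Q$, the divided differences satisfy
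\begin{equation}\label{eq:divided}
M\,S[t_0,\dots,t_l]=Q[t_0,\dots,t_l].
\end{equation}

Write $Q(\theta)=\sum_jb_j\binom nj\theta^j(1-\theta)^{n-j}$.
Each $b_j$ is an average of values of $-\log q$, so $b_j\ge0$.
Uniform prediction shows that $R^*\le M\log2$, and hence $Q\le2n$ on $[0,1]$.
Evaluation at $j/n$ gives $b_j\le2n(n+1)$.
Therefore
\[
|Q[t_0,\dots,t_l]|\le\max_{[0,1]}\frac{|Q^{(l)}|}{l!}\le\binom nl2^l\max_jb_j\le Cn^52^l.
\]

On the other hand, $-S''(\theta)=\int_0^\infty u\,\partial_\theta^2\{(\theta+u)^{-1}+(1-\theta+u)^{-1}\}\,du$.
Since $l\ge2$ is even,
\begin{align*}
-S[t_0,\dots,t_l]&=\int_0^\infty u\Bigl\{\prod_j(t_j+u)^{-1}+\prod_j(1-t_j+u)^{-1}\Bigr\}du\\
&\ge2\int_0^{1/n}u\prod_j\bigl\{(1/2+u)^2-(t_j-1/2)^2\bigr\}^{-1/2}du .
\end{align*}
Each factor in the last product is at least $(1/2+1/n)^{-1}$.
Each node in $(0,1/4)$ gains a further factor $(16/15)^{1/2}$.
Thus $|S[t_0,\dots,t_l]|\ge cn^{-2}2^le^{c\sqrt N}$, which contradicts \eqref{eq:divided} for large $N$.

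Hence the polynomial $\theta(1-\theta)\prod_{t\in K\cap(0,1)}(\theta-t)^2$ has degree at most $n$.
It is nonnegative on $[0,1]$ and has integral zero under a latent information prior.
By Lemma~\ref{lem:saddle}, all minimax priors have the same moments up to order $n$.
So they are all supported by the $s+2$ zeros of this polynomial, and these moments determine the weights.
\end{proof}

In large binomial samples, then, exact minimax prediction requires a discrete prior, and the same prior gives asymptotically valid credible intervals.
What can invalidate such intervals in other models is excess minimax risk, which may originate far from the true parameter, as in Remark~\ref{rem:cross}.
Our argument gives no rate for the coverage error, and it does not cover the case $M/N\to\infty$.

\end{document}
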